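# The Parking Permit Problem with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much a randomized online algorithm for the parking permit problem has to remember. Our algorithms know the date, buy a permit only when one is needed, and carry $b$ bits from one day to the next, including any random bits they keep. In the worst case over price lists with $K$ permit types, the best competitive ratio against an oblivious adversary is $\Theta(\log K+x\log(2+x))$, where $x=K/(b+\log(K+1))$. Thus polynomially many states improve on a memoryless algorithm by at most a constant factor, while ratio $O(\log K)$ takes $\Theta(K\log\log K/\log K)$ bits.

## 1 Introduction

In the parking permit problem of Meyerson [7], a commuter learns each morning whether she will drive. Every driving day must be covered by a permit, and there are $K$ types with different costs and durations. Meyerson showed that the best randomized competitive ratio is $\Theta(\log K)$, and Coester and Turoczy [3] have sharpened this to $\ln K+\ln\ln K+O(1)$. Meyerson also considered *memoryless* algorithms, which draw from a fixed distribution whenever they need a permit. For these the best ratio is $\Theta(K)$.

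Remembering the past is therefore worth an exponential improvement. How much of it must be remembered? The known logarithmic algorithms store at least one real number per permit type, and the known lower bound does not exclude a single bit doing just as well.

Memory has been studied as a resource for online algorithms since the work of Raghavan and Snir [9]. More recently, Pacut et al. [8] considered algorithms which see only recent requests and possibly a clock, and Doron-Arad and Naor [5] proved a space lower bound for online set cover. That bound encodes set disjointness in a specially built set system, whereas our sets are just time intervals. We know of no earlier result for parking permits between Meyerson's two extremes.

We determine the whole tradeoff up to constant factors, for algorithms which know the date and buy only when they must. For a large constant $c$ and $c\log K\le\alpha\le K/c$, guaranteeing ratio $\alpha$ on every price list takes

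$$\Theta\Big(\frac K\alpha\log\alpha\Big)\text{ bits.}$$

The $\Omega(K)$ bound for memoryless algorithms extends to all algorithms with $K^{O(1)}$ states. On the other hand, ratio $O(\log K)$ is possible with a vanishing fraction of a bit per permit type.

Our algorithm replaces Meyerson's multiplicative updates, which come from online set cover [1], by a random process with a few tokens. It keeps his threshold rounding. Fractional solutions made of equal tokens have been used to save random bits in task systems [4].

The lower bound is the main contribution. We show that a good algorithm must, at many time scales at once, treat long spells of driving differently from short ones. Its probability of buying a permit if the current spell continues then has appreciable entropy. This probability also changes so slowly that it must be held in memory while all shorter time scales are being handled, so the entropies add up. The hard schedules extend Meyerson's randomly branching intervals. We also use size-biased trees [6], a Ramsey argument in the tradition of Yao [10], and the information-theoretic view of memory familiar from streaming [2].

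The tight lower bound uses enormous durations, and it charges for stored random bits. Section 4 removes both restrictions at the price of a logarithmic factor. We do not know whether that loss is necessary.

## 2 Problem Definition and Reductions

A price list has $K\ge2$ types. A permit of type $k$ costs $C_k$ and is valid for $D_k$ days from its purchase. Logarithms are in base two.

An algorithm with $b$ bits has at most $2^b$ states. Each day it is told the date and whether we drive. On a driving day it is also told the type of its valid permit, and if there is none it buys one permit. It chooses its purchase and its next state using this information, its current state, and fresh coins. Its rules may depend arbitrarily on the date and the price list.

An algorithm is $\alpha$-competitive if $E[ALG]\le\alpha\,OPT$ on every fixed schedule. Let $\alpha(K,b)$ be the supremum, over price lists, of the best ratio attainable with $b$ bits. We write

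$$\bar b=b+\log(K+1).$$

Theorem 5.6 of [7] gives $\alpha(K,b)=\Omega(\log K)$ for every $b$. Theorem 4.1 of [7] gives $\alpha(K,0)=O(K)$; when that algorithm draws several permits at once, we buy only the longest. Our upper bound uses one more result from the same paper.

**Theorem 2.1** ([7, Theorems 2.1 and 2.2]). *Interval Model: After discarding some types and rounding durations down to powers of two, we may assume that $C_{k+1}\ge2C_k$, that $D_k$ divides $D_{k+1}$, and that the optimum buys only aligned intervals $((j-1)D_k,\,jD_k]$. This increases the optimum by at most a constant factor.*

This reduction uses no memory. A real permit of type $k$ lasts at least to the end of the aligned interval in which it is bought.

For the lower bound we want to take the calendar away from the algorithm. A *$k$-tree* is an ordered tree with its root on level $k$ and all its leaves on level $1$. The leaves represent driving days. A node on level $j$ costs $C_j$, and $OPT$ is the least cost of a set of nodes meeting every root-to-leaf path.

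A *machine* has configurations $(z,j)$, where $z$ is one of at most $2^b$ states and $j\in\{0,\dots,K\}$ is the type of permit held. There are at most $2^{\bar b}$ configurations, and those with $j=0$ are *uncovered*. The machine visits the leaves from left to right.

- At every leaf it applies the same stochastic matrix to its configuration. If $j>0$, then $j$ is unchanged. Otherwise $j$ becomes positive and the machine pays $C_j$.
- Consecutive leaves whose lowest common ancestor is on level $k$ are separated by a *gap of level $k$*. There the machine applies a stochastic matrix $Q_k$ to $z$, and resets $j$ to zero if $j<k$.

**Theorem 2.2.** *Tree Model: Fix increasing costs and a random $K$-tree with finite expected number of leaves. Suppose that $E[OPT]\le w/r$, and that every machine started uncovered pays at least $w$ in expectation. Then there are durations for which every algorithm with $b$ bits has ratio at least $r/2$.*

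*Proof.* Let $D_1=1$, and let $D_k$ be an even multiple of $D_{k-1}$. A *$k$-block* is an aligned interval of $D_k$ days. Its *slots* are the first, third, fifth, and so on, of the $(k-1)$-blocks inside it. (The same spacing is used in [3, Lemma 9].)

We turn a tree into a schedule by putting the root in the first $K$-block and the children of each node, in order, into slots of its block. A permit of type $k$ bought at a leaf then covers exactly the remaining leaves below the same level $k$ node. The optimum of the schedule is at most that of the tree.

A machine pays at most $C_K$ per leaf. So there is an $n$ such that trees in which some node has more than $n$ children contribute at most $w/4$ to the expected payment of any machine. Choose $\eta>0$ with $2Kn^{2K}C_K\eta\le w/4$. We round stochastic matrices to a finite set of stochastic matrices, preserving zero entries and moving each row by at most $\eta$ in total variation.

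Given an algorithm, we assign each block a *signature*. The signature of a day is the rounded matrix on configurations for driving on that day. For a $k$-block with $k>1$, color each pair of slots $J<J'$ by the signature of $J$ and three rounded matrices. These describe how the state changes, if we do not drive,

- from the start of the block to the start of $J$ (entry),
- from the end of $J$ to the start of $J'$ (passage),
- from the end of $J$ to the end of the block (exit).

By induction, the number of colors is bounded in terms of $b$, $K$ and $\eta$. By Ramsey's theorem we can choose $D_k/D_{k-1}$, independently of the algorithm, so that some $n+1$ slots have all their pairs of one color. Select the first $n$ of them, and let this color be the signature of the block.

The signature of the first $K$-block specifies one leaf matrix, and one entry, passage and exit matrix for each level. These define a machine: $Q_k$ is the product of the exits of levels $2,\dots,k-1$, the passage of level $k$, and the entries of levels $k-1,\dots,2$. The entries of levels $K,\dots,2$ produce its random uncovered starting configuration.

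Place each tree with at most $n$ children per node into selected slots. The algorithm and the machine apply at most $2Kn^K$ corresponding matrices, and each pays at most $C_Kn^K$. Their expected payments therefore differ by at most $w/4$. These trees thus contribute at least $w/2$ to the expected cost of the algorithm, and at most $w/r$ to that of the optimum. □

## 3 A Bounded-Memory Approach

### 3.1 The Online Algorithm

We apply Theorem 2.1 and fix an integer $s\ge1$. The algorithm keeps at most $s$ *tokens*, of which $n_k$ have type $k$. It starts with none, and it discards the tokens of type $k$ whenever an interval of type $k$ ends. It also stores a number $\tau$, chosen uniformly from $\{1,\dots,s\}$ at the start. On every driving day it proceeds as follows.

- While there are fewer than $s$ tokens, add one. Its type is $k$ with probability proportional to $g_k=(n_k+s/K)/C_k$.
- If we have no valid permit, list the tokens by decreasing type and buy the type of the $\tau$th token.

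For the analysis, a token of type $k$ is charged $C_k/s$ when it is added.

**Lemma 3.1.** *The expected total charge is at most $2(K/s+1+\ln s)$ times the interval optimum.*

*Proof.* Call the addition of a token a step. Give the step *length* $1/g$, where $g=\sum_kg_k$ just before it. Conditioned on the past, its expected charge is

$$\sum_k\frac{g_k}{g}\cdot\frac{C_k}{s}=\frac{s+\sum_kn_k}{sg}\le\frac2g.$$

So it suffices to bound the expected total length.

Every step lies in an interval bought by the optimum. Fix such an interval, of type $k$, and consider its steps which begin with $n_k=n$. Each increases $n_k$ with probability $(n+s/K)/C_k$ times its length, and at most one of them does so. Their expected total length is therefore at most $C_k/(n+s/K)$. Summing over $0\le n<s$ gives at most $C_k(K/s+1+\ln s)$. □

**Theorem 3.2.** *For $1\le s\le K$, the algorithm is $O(K/s+\log s)$-competitive and uses at most $s\log(4eK/s)$ bits.*

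*Proof.* There are at most $s\binom{K+s}{s}\le(4eK/s)^s$ states.

The history of the tokens is independent of $\tau$, so we fix it. Consider an interval of type $k$. Let $N$ and $N'$ count the tokens of type at least $k$ at its start and just before its end. No such token is discarded in between, and the first $N$ all have type greater than $k$. We buy type $k$ at most once in this interval, and only if $N<\tau\le N'$. This has probability $(N'-N)/s$.

A token of type $j$ thus accounts for an expected cost of at most $\sum_{k\le j}C_k/s\le2C_j/s$, which is twice its charge. Lemma 3.1 completes the proof. □

### 3.2 Bounded-Memory Lower Bound

Let $G(M)$ be the distribution which gives each integer $u\ge0$ probability $\frac1M(1-\frac1M)^u$. We write $I$ for mutual information and $h$ for the binary entropy function.

Our first lemma concerns a Markov chain which is much more likely to reach a set in a long run than in a short one. It says that consecutive states of such a chain share information, even if the step between them is somewhat biased.

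**Lemma 3.3.** *Let $T\ge384$ be an integer and $M=T^9$. Let $Y_0,Y_1,\dots$ be a finite time-homogeneous Markov chain, and $B$ a set of states which it cannot leave. Take $U\sim G(M)$ and $V\sim G(TM)$ independent of the chain. Suppose that $p=\Pr[Y_U\in B]$ and $q=\Pr[Y_V\in B]$ satisfy $q-4p\ge1/12$. Let $Y=Y_U$, and let $Y'$ be a random state such that*

$$E[g(Y,Y')]\le2\sqrt{T\,E[g(Y_U,Y_{U+1})^2]}\quad\text{for all functions }g\ge0.\tag{1}$$

*Then $I(Y;Y')\ge\frac{\log T}{160\,T}$.*

*Proof.* Set $\varepsilon=1/(120T)$ and $\gamma=1/(TM)$. Let $f(y)$ be the probability that the chain started from $y$ is in $B$ after $V$ steps, and put $F_u=f(Y_u)$ and $F'=f(Y')$. If $P$ is the transition matrix, then $f=\gamma1_B+(1-\gamma)Pf$, and $f=1$ on $B$. Hence $E[F_0]=q$ and

$$E[F_{u+1}-F_u\mid Y_0,\dots,Y_u]\ \ge\ \gamma\,(F_u-1_B(Y_u))\ \ge\ 0.\tag{2}$$

We first show that $F$ moves appreciably in $M$ steps. For $0\le d\le M$, the law of $U+d$ is pointwise at most four times the law of $U$. So $\Pr[Y_{U+d}\in B]\le4p$, while $E[F_{U+d}]\ge q$. Summing (2) over $M$ steps gives

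$$E[F_{U+M}-F_U]\ge(q-4p)/T\ge10\varepsilon.\tag{3}$$

In one step, however, it moves very little. Since $F$ is a submartingale with values in $[0,1]$, and the laws of $U$ and $U+1$ are at total variation distance $1/M$,

$$E[(F_{U+1}-F_U)^2]\le E[F_{U+1}^2]-E[F_U^2]\le1/M.$$

By (1),

$$E|F_U-F'|\le2\sqrt{T/M}\le\varepsilon^2/2.\tag{4}$$

Let $m$ be a median of $F_U$. From (3),

$$10\varepsilon\le E|F_{U+M}-m|+E|F_U-m|\le5E|F_U-m|.$$

For $\theta\in[0,1]$, let $\pi(\theta)$ be the smaller of $\Pr[F_U>\theta]$ and $\Pr[F_U\le\theta]$. Let $e(\theta)$ be the probability that exactly one of $F_U,F'$ exceeds $\theta$. Then

$$\int_0^1\pi=E|F_U-m|\ge2\varepsilon,\qquad\int_0^1e=E|F_U-F'|\le\varepsilon^2/2.$$

So some $\theta$ has $\pi(\theta)-2e(\theta)/\varepsilon\ge\varepsilon$. Since $\pi\le1/2$, this gives both $\pi(\theta)\ge\varepsilon$ and $e(\theta)\le\varepsilon/4$. Fano's inequality for the indicators of $F_U>\theta$ and $F'>\theta$ now yields

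$$I(Y;Y')\ge h(\varepsilon)-h(\varepsilon/4)\ge\frac{3\varepsilon}4\log\frac{1-\varepsilon}\varepsilon\ge\frac{\log T}{160\,T}.\qquad\square$$

We build the hard tree from the bottom up, with each cost at least twice the previous one. Consider costs $C_1,\dots,C_a$ and a random $a$-tree with finite expected number of leaves. We call the tree *$r$-hard with value $w$* if

- $w\le C_a\le16w$ and $E[OPT]\le w/r$;
- however the costs are continued (at least doubling) up to $C_K$, every machine started uncovered pays at least $w$ in expectation on the tree.

A single leaf with $C_1=1$ is $1$-hard with value $1$.

**Lemma 3.4.** *Let $r$ be a positive integer, $T=384r$ and $L=\lceil8000\,\bar b\,T/\log T\rceil$. If there is an $r$-hard $a$-tree and $a+L\le K$, then there is a $2r$-hard $(a+L)$-tree.*

*Proof.* Let $w$ be the value of the given tree. We say that a node on level $a+i$ has *height* $i$. Set $M=T^9$ and $\beta=3/L$, and define $\delta$ and $\mu$ by

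$$\mu=(1-\delta)M+\delta TM,\qquad\delta TM=\beta\mu.$$

Then $(1-\delta)M=(1-\beta)\mu$ and $\delta\le2\beta/T\le1/2$.

Each node of positive height is independently *long* with probability $\delta$, and otherwise *short*. A short node has $1+G(M)$ children and a long node has $1+G(TM)$, so the mean is $\mu$. Each node of height zero is the root of an independent copy of the given tree. We set

$$C_{a+i}=4w\mu^i\quad(1\le i\le L),\qquad W=w\mu^L.$$

The costs at least double at each level. We will show that the new tree is $2r$-hard with value $W/4=C_{a+L}/16$.

*The optimum.* Buying every long node has expected cost $4\delta LW\le24W/T$. The expected number of height zero nodes with no long ancestor is $(1-\beta)^L\mu^L\le\mu^L/16$, and we cover these optimally. Thus

$$E[OPT]\le\frac{24W}T+\frac W{16r}=\frac{W/4}{2r}.$$

Now suppose, for a contradiction, that some machine started uncovered pays less than $W/4$ in expectation.

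*A random path.* Let $P_i$ be the transition matrix for processing a random tree of height $i-1$ and then a gap of level $a+i$. Let $B_i$ be the set of configurations with $j\ge a+i$. The chain $P_i$ cannot leave $B_i$.

Choose independent labels $\sigma_1,\dots,\sigma_L$, each long with probability $\beta$ and otherwise short. Independently draw $U_i$ from $G(TM)$ if $\sigma_i$ is long, and from $G(M)$ if it is short. Let $X_L$ be the starting configuration, and obtain $X_{i-1}$ from $X_i$ by $U_i$ steps of $P_i$.

A node of height $i$ has more than $u$ children with probability

$$(1-\delta)\big(1-\tfrac1M\big)^u+\delta\big(1-\tfrac1{TM}\big)^u=\mu\Pr[U_i=u].$$

Write $X(v)$ for the configuration just before the first leaf below $v$. It is independent of the subtree at $v$. So downward induction on $i$ gives, for every function $\phi$,

$$E\sum_{v\text{ of height }i}\phi(X(v))=\mu^{L-i}E[\phi(X_i)].\tag{5}$$

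*Many heights must distinguish long nodes from short ones.* If $X_i$ is uncovered, let $p_i$ and $q_i$ be the probabilities that $P_i$ takes it into $B_i$ in $G(M)$ and in $G(TM)$ steps, respectively. Otherwise let $p_i=q_i=0$. Both are functions of $X_i$. Call height $i$ *alert* if $q_i-4p_i\ge1/12$.

The machine pays at least $w$ in expectation at each height zero node which it enters uncovered. By (5), $X_0$ is therefore uncovered with probability less than $1/4$. If $X_0$ is covered, then for some $i$ we have $X_i$ uncovered and $X_{i-1}\in B_i$. Hence

$$\sum_iE[(1-\beta)p_i+\beta q_i]>3/4.\tag{6}$$

Next, charge $C_{a+i}$ to each node of height $i\ge1$ inside which the machine buys a permit of type at least $a+i$. Since costs at least double, the total charge is at most twice the payment. A node entered in configuration $X_i$ is charged with probability at least $(1-\delta)p_i\ge p_i/2$. By (5),

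$$2W\sum_iE[p_i]<W/2,$$

so $\sum_iE[p_i]<1/4$. Then (6) gives $\sum_iE[q_i]>L/6$. The quantity $q_i-4p_i$ is always at most $1$, and is below $1/12$ unless height $i$ is alert. It follows that

$$\sum_i\Pr[\text{height }i\text{ is alert}]>L/12-1\ge L/24.\tag{7}$$

*Alert heights occupy memory.* Given $\sigma=(\sigma_1,\dots,\sigma_L)$, the sequence $X_L,\dots,X_0$ is a Markov chain with a fixed start. The chain rule gives

$$\bar b\ \ge\ H(X_0\mid\sigma)=\sum_{i=1}^LI(X_0;X_{i-1}\mid X_i,\sigma).\tag{8}$$

Fix $i$, and condition on values of $X_i$ and $\sigma_{\ge i}$ for which height $i$ is alert and $\sigma_i$ is short. Put $Y=X_{i-1}$. Since $Y$ is independent of $\sigma_{<i}$, the $i$th term of (8) under this conditioning is $I(X_0,\sigma_{<i};Y)$. We will bound it using Lemma 3.3.

Take a path $v_{i-1},\dots,v_0$, where $v_\ell$ has height $\ell$ and, for $\ell\ge1$, label $\sigma_\ell$. For $1\le\ell<i$, the $U_\ell$ trees processed between $X_\ell$ and $X_{\ell-1}$ become the left siblings of $v_{\ell-1}$. Add $U'_\ell$ fresh trees as its right siblings, where $U'_\ell$ is an independent copy of $U_\ell$ given $\sigma_\ell$. Put a fresh copy of the given tree at $v_0$. This produces a tree $S$ of height $i-1$ which is independent of $Y$.

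The machine enters $S$ in configuration $Y$ and reaches $v_0$ in configuration $X_0$. Let $Y'$ be its configuration after finishing $S$ and a gap of level $a+i$. Then $Y'$ is generated from $(X_0,\sigma_{<i})$ using fresh randomness, so

$$I(X_0,\sigma_{<i};Y)\ge I(Y';Y).$$

It remains to check (1). The probability that $v_\ell$ is short, with $u$ children to the left of the path and $u'$ to the right, is

$$\frac{1-\beta}{M^2}\Big(1-\frac1M\Big)^{u+u'}=\frac1\mu\cdot\frac{1-\delta}M\Big(1-\frac1M\Big)^{u+u'}.$$

This is $1/\mu$ times the probability that an ordinary node is short with $u+u'+1$ children. The same holds for long nodes. Summing over the position of $v_0$, we see that $S$ has density $Z_{i-1}$ with respect to an ordinary tree. Here $Z_\ell$ is the number of height zero nodes in a tree of height $\ell$, divided by $\mu^\ell$.

The number $\xi$ of children of an ordinary node satisfies

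$$E[\xi^2]\le2(1-\delta)M^2+2\delta T^2M^2\le2T\mu^2.$$

Therefore $E[Z_\ell^2]\le E[Z_{\ell-1}^2]/\mu+2T$. Since $Z_0=1$, we get $E[Z_\ell^2]\le4T$ for every $\ell$, and (1) follows from the Cauchy–Schwarz inequality.

Lemma 3.3 now gives $I(Y;Y')\ge\log T/(160T)$. The label $\sigma_i$ is short with probability at least $1/2$, independently of $X_i$. So (7) and (8) imply

$$\bar b\ \ge\ \frac L{48}\cdot\frac{\log T}{160\,T}\ >\ \bar b,$$

which is the desired contradiction. □

Repeating the lemma gives a lower bound which matches the token algorithm.

**Theorem 3.5.** *For all $K\ge2$ and $b\ge0$, with $x=K/\bar b$,*

$$\alpha(K,b)=\Theta\big(\log K+x\log(2+x)\big).$$

*Proof.* The $\Omega(\log K)$ term is Meyerson's. For the other term, apply Lemma 3.4 with $r=1,2,\dots,2^{J-1}$. This gives a $2^J$-hard tree with at most $c\,\bar b\,2^J/J$ levels, for an absolute constant $c$, provided this number is at most $K$. If $x\ge2c$, the largest such $J$ has $2^J=\Omega(x\log x)$. For smaller $x$ there is nothing to prove. We extend the tree to level $K$ by a path above its root, doubling the cost at each level, and apply Theorem 2.2.

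For the upper bound, let $y=\min(\bar b,K)$ and

$$s=\left\lfloor\frac{c'y}{\log(2+K/y)}\right\rfloor$$

for a small constant $c'>0$. If $s=0$ or $b<\log(K+1)$, the claimed bound is $\Omega(K)$, so the memoryless algorithm attains it. Otherwise the algorithm of Theorem 3.2 has the claimed ratio, and the number of bits it uses is at most

$$s\log(4eK/s)\le c'y\,\big(2+\log(4e/c')\big)\le\bar b/2\le b.\qquad\square$$

In particular, $b=O(\log K)$ gives ratio $\Theta(K)$. The ratio is $O(\log K)$ exactly when $b=\Omega(K\log\log K/\log K)$.

## 4 Results in Terms of Durations or Costs

Ramsey's theorem prevents the algorithm from using the date as a substitute for memory, but it requires very long permits. Starting each spell of driving at a random date does nearly as well with much shorter ones.

**Theorem 4.1.** *For every $K\ge2$ and $b\ge0$, there is a price list with $C_{k+1}/C_k$ and $D_{k+1}/D_k$ at most $4K^{12}$ on which every algorithm with $b$ bits has ratio $\Omega(K/\bar b)$. This holds even if the algorithm has free access to an unlimited read-only random string.*

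*Proof.* We may assume that $K$ is large. Let $R=K^{12}$, $D_1=1$ and $D_k=4RD_{k-1}$, so that each block above level one has $2R$ slots. Each internal node independently chooses a uniform *offset* $o\in\{1,\dots,R\}$ and puts its children in slots $o,o+1,\dots$. For now, we treat every slot beyond $2R$ as a replay of the dates of slot $2R$, and let permits expire according to the tree.

The algorithm then acts as a machine whose matrices depend on the *address*, meaning the sequence of slot numbers from the root. We take the configuration of a node at the start of its block, and we require a hard tree to be hard at every address.

We claim that Lemma 3.4 holds for these machines with $L=\lceil8000\,\bar b\,T\rceil$. The construction and the bound on the optimum are unchanged. To pass from $X_i$ to $X_{i-1}$, we now draw an offset $o_i$, wait until that slot, and process $U_i$ children, arriving at slot $t_i=o_i+U_i$. The functions $\phi$, $p_i$ and $q_i$ also depend on the address $t_{>i}$, and $p_i,q_i$ include an average over $o_i$. With these conventions, (5), (6) and (7) are proved as before.

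In (8) we condition on all the $t_i$ as well as on $\sigma$. The pairs $(o_i,U_i)$ remain independent, so $X_L,\dots,X_0$ remains a Markov chain. Fix $X_i$, $t_{>i}$ and $\sigma_{\ge i}$, with height $i$ alert and $\sigma_i$ short, and write $t=o+U$ for $t_i=o_i+U_i$. The pair $(\sigma_{<i},t_{<i})$ is independent of $(Y,t)$. Given $t$, the configuration $Y'$ is generated from $(X_0,\sigma_{<i},t_{<i})$ using fresh randomness. So the $i$th term of (8) is at least $I(Y;Y'\mid t)$. The density of $S$ is unchanged, so (1) holds, even for functions $g$ which depend on $t$.

In place of Lemma 3.3, we show that $I(Y;Y'\mid t)\ge\varepsilon=1/(120T)$. Let $f_t(y)$ be the probability of being in $B_i$ after $G(TM)$ further children, starting from configuration $y$ at slot $t$. Let $Y_u$ be the configuration at slot $o+u$, and put $F_u=f_{o+u}(Y_u)$ and $F'=f_{t+1}(Y')$. Then $E[F_0]=q_i$, and (2) holds conditionally on $o$. Inequalities (3) and (4) follow as before.

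Let $m_t\in[0,1]$ be a median of $F_U$ given $t$. The laws of $o$ and $o+M$ are at total variation distance $M/R$, so (3) gives

$$10\varepsilon\le5E|F_U-m_t|+E[m_{t+M}-m_t]\le5E|F_U-m_t|+M/R.$$

Since $T\le L\le K$, we have $M/R\le5\varepsilon$. Thus $E|F_U-m_t|\ge\varepsilon$.

Define $\pi_t(\theta)$ and $e_t(\theta)$ as in Lemma 3.3, but conditioned on $t$. We average Fano's inequality over $t$ and $\theta$. Using (4), the concavity of $h$, and $h(z)\ge2z$ on $[0,1/2]$, we get

$$I(Y;Y'\mid t)\ge E\int_0^1\big(h(\pi_t(\theta))-h(e_t(\theta))\big)\,d\theta\ge2\varepsilon-h(\varepsilon^2/2)\ge\varepsilon.$$

Now (7) and (8) give $\bar b\ge L\varepsilon/48>\bar b$. This contradiction proves the claim.

Applying the claim $J$ times uses $O(\bar b\,2^J)$ levels. After extending the tree to level $K$ as before, we have an expected payment of at least some $w\ge1$ and $E[OPT]\le w/r$, with $r=\Omega(K/\bar b)$. Every application has $\mu\le TM\le K^{10}$, so consecutive costs have ratio at most $4K^{10}$.

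Finally we remove the replays. A node has more than $R$ children with probability at most $(1-K^{-10})^R\le e^{-K^2}$. The cost $C_K$, the expected number of nodes, and the second moment of the number of leaves are all $K^{O(K)}$. By Cauchy–Schwarz, trees containing such a node contribute at most $K^{O(K)}e^{-K^2/2}\le w/2$ to the expected payment. All other trees give real schedules, so the ratio is at least $r/2$.

The distribution of schedules does not depend on the algorithm. The bound on the expected payment therefore holds for each value of a read-only random string, and hence on average. □

Suppose now that $C_K/C_1\le\Delta$ or that $D_K/D_1\le\Delta$. After applying Theorem 2.1 and keeping only the cheapest type of each duration, at most $\log\Delta+2$ types remain, and Theorem 3.5 gives an upper bound. In the other direction, the price list of Theorem 4.1 meets both restrictions for some $K=\Theta(\log\Delta/\log\log\Delta)$. This determines the tradeoff in terms of $\Delta$ up to powers of $\log\log\Delta$.

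**Theorem 4.2.** *Let $\lambda=\log\Delta\ge2$. In the worst case over price lists with $D_K/D_1\le\Delta$, the best ratio attainable with $b$ bits is*

$$\Omega\Big(1+\frac{\lambda}{(b+\log\lambda)\log\lambda}\Big)\qquad\text{and}\qquad O\Big(\log\lambda+\frac{\lambda\log\lambda}{b+\log\lambda}\Big).$$

*The same bounds hold for price lists with $C_K/C_1\le\Delta$.*

## References

[1] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *ACM Symposium on Theory of Computing*, 2003.

[2] M. Braverman, S. Garg, and D. Woodruff. The coin problem with applications to data streams. *IEEE Symposium on Foundations of Computer Science*, 2020.

[3] C. Coester and A. Turoczy. Primal-dual online algorithms for the parking permit problem. *European Symposium on Algorithms*, 2026. arXiv:2607.08262.

[4] R. Cosson and L. Massoulié. Barely random algorithms and collective metrical task systems. *Advances in Neural Information Processing Systems*, 2024.

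[5] I. Doron-Arad and J. Naor. A tight $\widetilde\Omega(\sqrt m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.12183, 2026.

[6] R. Lyons, R. Pemantle, and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability*, 23, 1995.

[7] A. Meyerson. The parking permit problem. *IEEE Symposium on Foundations of Computer Science*, 2005. Theorem numbers refer to the manuscript of November 3, 2004.

[8] M. Pacut, M. Parham, J. Rybicki, S. Schmid, J. Suomela, and A. Tereshchenko. Temporal locality in online algorithms. arXiv:2102.09413, 2021.

[9] P. Raghavan and M. Snir. Memory versus randomization in on-line algorithms. *International Colloquium on Automata, Languages and Programming*, 1989.

[10] A. C. Yao. Should tables be sorted? *Journal of the ACM*, 28, 1981.
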